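# ADMISSIBLE ESTIMATION OF A BROWNIAN DRIFT AFTER A SEQUENTIAL TEST

Claude

*Autonomous unpublished manuscript*

## I. MOTIVATION

A Brownian motion is observed until a sequential test stops, and its drift is then estimated under squared error loss. This paper gives necessary and sufficient conditions for admissibility in that problem.

After a sequential probability ratio test (SPRT), or any rule that begins with two smooth boundaries, every admissible estimator is generalized Bayes. Among estimators whose risk grows no faster than that of the sample mean, an integral test then decides admissibility, with no further assumption on the prior. For smooth priors of polynomial type a similar test holds for irregular boundaries in every dimension, under a growth condition at time zero and a condition on the shape of the continuation region. We also prove a conjecture of Brown (1988) on admissible improvements of the sample mean after an SPRT.

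### 1. FIXED AND SEQUENTIAL SAMPLES.

For a normal mean and a fixed sample size the theory is classical. Admissible estimators are generalized Bayes (Sacks (1963), Brown (1971), Berger and Srinivasan (1978)). A generalized Bayes estimator with bounded risk is admissible exactly when an associated diffusion is recurrent (Brown (1971); see Roshka (2026) for recent work).

Brown (1979, 1988) proposed that other problems should obey the same laws once the risk is approximated by a differential operator. Section 10 of Brown (1988) applies this idea to a Brownian motion $Z_t$ with drift $\mu$, stopped at
$$T=\inf\{t: Z_t\ge b_+\ \text{ or }\ Z_t\le -b_-\ \text{ or }\ t\ge m\},\tag{1.1}$$
where $0<b_\pm<\infty$ and $0<m\le\infty$. The sample mean is $W=Z_T/T$, and $1/T=H(W)$ with $H(w)=\max(w/b_+,-w/b_-,1/m)$. The difference between the risks of $W+\gamma(W)$ and $W$ is approximated by
$$2(H\gamma)'+\gamma^2.\tag{1.2}$$
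Guided by (1.2), Brown outlined a proof that $W$ is inadmissible. He left open the problem of finding an admissible improvement, and conjectured that priors with tails $|\mu|^{-\beta}$, $1\le\beta\le2$, would supply one. Sun and Berger (2008) return to this example in their study of reference priors.

Most other work on estimation after a sequential test concerns bias and confidence limits; see Siegmund (1985) and Whitehead (1986). The use of differential inequalities to prove admissibility, including in sequential problems, goes back to Hodges and Lehmann (1951). We know of no earlier characterization of the admissible estimators after (1.1).

### 2. TWO SUBSTITUTES FOR THE UNBIASED ESTIMATE OF RISK.

With a fixed sample, Stein's (1981) identity converts a solution of the differential inequality into a better estimator. The expression (1.2) is only an approximation. Moreover, an estimator specifies only the space derivative of the logarithm of a marginal density, while motion along the stopping boundary also involves the time derivative. We deal with this in two ways.

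The first is to run the diffusion whose drift is the posterior mean inside the continuation region, and to reflect it at the boundary. Its local time bounds the relevant difference of Bayes risks from below. This works for priors with no smoothness.

The second is to differentiate in path space, in the direction that adds a linear drift to the whole path. This gives a differential inequality of Brown's type with no error term. Integration by parts in path space was used for other shrinkage problems by Evans and Stark (1996) and by Privault and Réveillac (2008). The difficulty here is to find solutions that can be computed from the stopped path.

### 3. PLAN OF THE PAPER.

Part II states the general results, Theorems 1–4. Part III applies them, with Brown's conjecture appearing as Theorem 5. The proofs of the theorems are in Part IV.

## II. MAIN RESULTS AND EXAMPLES

### 4. DESCRIPTION OF THE PROBLEM.

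Let $\Omega$ be the set of continuous paths $\omega:[0,\infty)\to\mathbb R^k$ that are $O(t^\nu)$ at zero for every $\nu<1/2$, and $O(t)$ at infinity. Put $Z_t=\omega(t)$. Under $P_\mu$ the process $B_t=Z_t-\mu t$ is a standard Brownian motion.

A *stopping rule* is a stopping time $T>0$ of the canonical filtration that is almost surely finite under every $P_\mu$. A *statistic* is a universally measurable function of the path stopped at $T$. The risk of an estimator is $R(\mu,\delta)=E_\mu\|\delta-\mu\|^2$. The rule $T$ is always held fixed. The stopped path has likelihood $\exp(\mu\cdot Z_T-\|\mu\|^2T/2)$ with respect to $P_0$, so its null sets do not depend on $\mu$.

A *prior* is a nonzero measure $G$ for which
$$L_G(t,z)=\int e^{\mu\cdot z-\|\mu\|^2t/2}\,G(d\mu)$$
is finite for all $t>0$ and all $z$. The normalized integrand is the *posterior at* $(t,z)$, and its mean is $\delta_G(t,z)=\nabla_z\log L_G$. The generalized Bayes estimator is $\delta_G=\delta_G(T,Z_T)$, written $\delta_g$ when $G$ has density $g$. The choice $g\equiv1$ gives $W=Z_T/T$. We also use the smoothed prior
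$$G^*(t,z)=(t/2\pi)^{k/2}\int e^{-t\|\mu-z/t\|^2/2}\,G(d\mu).$$

For $x\in\mathbb R^k$ put $\omega^x(t)=\omega(t)+xt$. The set $\{\omega^x:x\in\mathbb R^k\}$ is the *orbit* of $\omega$. On an orbit every statistic is a function of $x$.

### 5. MAIN RESULTS.

Let $k=1$. Say that $T$ is *of SPRT type* if there are $t_*>0$ and strictly positive $C^2$ functions $b_\pm$ on $[0,t_*]$ such that, before time $t_*$, sampling stops exactly when $Z_t$ leaves $(-b_-(t),b_+(t))$. From time $t_*$ on the rule is arbitrary. This class contains (1.1) and the triangular tests.

**Theorem 1.** *If $T$ is of SPRT type, every admissible estimator is almost surely equal to a generalized Bayes estimator.*

**Theorem 2.** *Let $T$ be of SPRT type, and let $G$ be a prior with*
$$\sup_\mu R(\mu,\delta_G)/(1+|\mu|)<\infty.\tag{5.1}$$
*Then $\delta_G$ is admissible if and only if*
$$\int_0^{t_*}\frac{dt}{G^*(t,b_+(t))}=\int_0^{t_*}\frac{dt}{G^*(t,-b_-(t))}=\infty.\tag{5.2}$$

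The sample mean satisfies (5.1), by (10.2) below, and hence so does any estimator that improves on it. Thus (5.1) plays the part of bounded risk, and Theorems 1 and 2 together are the sequential counterpart of Brown's (1971) theorem on the line.

The next result is the exact differential inequality. It holds for every stopping rule and every $k$.

**Theorem 3.** *Let $\delta=W+M/T$, where $M$ is a bounded statistic. Let $\psi$ be an $\mathbb R^k$-valued statistic that vanishes on $\{T>t_0\}$ for some $t_0<\infty$ and has $E_\mu\|\psi\|^2<\infty$ for all $\mu$. Let $\varepsilon\ge0$. Suppose that on each orbit $\psi$ is locally bounded and*
$$2\nabla_x\cdot\psi+2M\cdot\psi+(1+\varepsilon)T^2\|\psi\|^2\le0\tag{5.3}$$
*in the sense of distributions. Then for all $\mu$,*
$$R(\mu,\delta+T\psi)+\varepsilon E_\mu T^2\|\psi\|^2\le R(\mu,\delta).$$

For the sample mean on the line, (5.3) has an explicit solution.

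**Corollary 1.** *Let $k=1$. Let $U_+,U_-$ be disjoint events determined by the stopped path. Suppose that $\omega\in U_\pm$ and $x\ge0$ imply $\omega^{\pm x}\in U_\pm$ and $T(\omega^{\pm x})\le T(\omega)$. Put*
$$\lambda=\mp\,T\Big/\int_0^\infty T(\omega^{\pm x})^2\,dx\quad\text{on }U_\pm,\tag{5.4}$$
*and $\lambda=0$ elsewhere. Then $\lambda$ is a statistic, and for $0<c\le2$ and all $\mu$,*
$$R(\mu,W+c\lambda)+c(2-c)E_\mu\lambda^2\le R(\mu,W).$$

For (1.1) one takes $U_\pm$ to be the exits through the two horizontal boundaries. To compute (5.4), tilt the observed path toward the boundary it crossed and record how much sooner the test would have stopped.

We turn to general boundaries. A *boundary* is a lower semicontinuous function $b:(0,\infty)\to(-\infty,\infty]$, not identically infinite, such that
$$b(t)\ge t^\alpha\ \text{ for }t\le t_*,\quad\text{for some }t_*>0\text{ and }0<\alpha<1/2.\tag{5.5}$$
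Put $\tau(r)=\min\{t:b(t)\le rt\}$. This is positive and nonincreasing in $r$, and finite for large $r$. We consider the following rules.

* For $k=1$, stop as soon as $Z_t\ge b_+(t)$ or $Z_t\le-b_-(t)$. Here $b_\pm$ are boundaries, with corresponding functions $\tau_\pm$.
* For $k\ge2$, stop as soon as $Z_t\notin C_t$. Here each $C_t$ is convex, $\{(t,z):t>0,\ z\in C_t\}$ is open, and for some boundary $b$ and some $K\ge1$,
$$\{\|z\|<b(t)\}\subset C_t\subset\{z_1<Kb(t)\}.\tag{5.6}$$

Up to a rotation, (5.6) covers the tests that compare a fixed norm of $Z_t$ with a nonnegative boundary. Call a density $g>0$ *regular* if $f=\log g$ is $C^2$ and $\|\nabla^jf(\mu)\|\le C(1+\|\mu\|)^{-j}$ for $j=1,2$.

**Theorem 4.** *Let $T$ be a stopping rule of the kind just described, and let $g$ be regular. For $k=1$, $\delta_g$ is admissible if and only if*
$$\int^\infty\frac{\tau_+(r)^2}{g(r)}\,dr=\int^\infty\frac{\tau_-(r)^2}{g(-r)}\,dr=\infty.\tag{5.7}$$
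*For $k\ge2$, with $e_1=(1,0,\dots,0)$, it is admissible if and only if*
$$\int^\infty\frac{\tau(r)^2}{r^{k-1}g(re_1)}\,dr=\infty.\tag{5.8}$$

### 6. DISCUSSION AND EXAMPLES.

For the rule (1.1), the substitution $w=\pm b_\pm/t$ turns (5.2) into the divergence of $\int dw/(H^2G^*)$ at both ends. This is the test attached by Brown (1988) to the operator (1.2), applied to the smoothed prior. His approximation therefore gives the correct verdict throughout the class (5.1).

**Example 1.** In a group sequential test the boundary is infinite except at finitely many times. Then $\tau(r)$ is eventually constant, and Theorem 4 reduces to the fixed sample criterion.

**Example 2.** Take $g\equiv1$ in Theorem 4. For $k\ge3$ the sample mean is always inadmissible. For $k=1$, suppose that $b_\pm$ are finite and $b_\pm(t)/t$ are nonincreasing. By Fubini's theorem,
$$\int_{r_0}^\infty\tau_\pm(r)^2\,dr=2\int_0^\infty(b_\pm(t)-r_0t)^+\,dt.$$
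So $W$ is admissible exactly when both halves of the continuation region have infinite area near $t=0$.

## III. STATISTICAL APPLICATIONS

### 7. ADMISSIBLE IMPROVEMENTS AFTER AN SPRT.

Define
$$g_\beta(x)=\left(p-\tfrac12p^{5/4}\right)^\beta,\qquad p=(1+x^2)^{-1/2},$$
so that $g_\beta(x)\sim|x|^{-\beta}$. The following theorem proves Brown's conjecture, including both endpoints.

**Theorem 5.** *Let $T$ be given by (1.1), truncated or not, and let $1\le\beta\le2$. For all sufficiently large $S$, the generalized Bayes estimator for $g(\mu)=g_\beta(\mu/S)$ is admissible and has strictly smaller risk than $W$ at every $\mu$. Moreover,*
$$R(\mu,\delta_g)-R(\mu,W)\to\beta(\beta-2)/b_\pm^2\qquad(\mu\to\pm\infty).\tag{7.1}$$

The range of $\beta$ is exact within this family. For $\beta<1$ the estimator is inadmissible by Theorem 4. The proof of (7.1) is valid for all $\beta$, so for $\beta>2$ the estimator does not dominate $W$. We do not compute how large $S$ must be.

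### 8. SOME ESTIMATORS IN COMMON USE.

*The reference prior.* For the untruncated SPRT, Sun and Berger (2008) obtain the prior $(E_\mu T)^{1/2}$ and suggest that it should be admissible under a suitably weighted loss. Their formula for $E_\mu T$ shows that this function is regular and of order $1/|\mu|$. By Theorem 4 the posterior mean is inadmissible. If the loss is weighted by the Fisher information $E_\mu T$, the generalized Bayes estimator becomes $\delta_g$ with $g=(E_\mu T)^{3/2}$. This estimator is admissible, which confirms their suggestion.

*The median unbiased estimator.* Let $m<\infty$ in (1.1), and define $\hat\mu(w)$ by $P_{\hat\mu(w)}(W\ge w)=1/2$. Given the Brownian bridge on $[0,m]$, the event $\{W\ge w\}$ is a proper half-line in $Z_m$. Hence $\partial_\mu P_\mu(W\ge w)>0$. The density of $Z_m$ on $\{T=m\}$ vanishes at $b_+$, so $\hat\mu'(w)\to0$ as $w\uparrow b_+/m$. For a nonconstant generalized Bayes estimator, $\partial_z\delta_G(m,b_+)$ is a posterior variance and is positive. By Theorem 1, $\hat\mu(W)$ is inadmissible.

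*The Ornstein–Uhlenbeck process.* Observe $dX=\mu X\,dt+dB$ on $[0,1]$, with $X_0=x_0$ fixed and $\mu\in\mathbb R$. Put $I(t)=\int_0^tX^2\,ds$ and $Z_{I(t)}=\int_0^tX\,dX$. Then $Z$ is a Brownian motion with drift $\mu$, observed until $T=I(1)$, and the maximum likelihood estimator is $W$. By Itô's formula,
$$I'=\big(x_0^2+t+2\omega(I)\big)^+,\qquad I(0)=0.$$

This equation has a solution for every $\omega\in\Omega$. The bracket increases wherever it is negative, so it is never negative, and $I$ is strictly increasing. Suppose $\omega_1\ge\omega_2$ and $\epsilon>0$. Then $I_1(t+\epsilon)>I_2(t)$ for all $t$, since at a first meeting point the left side would have the larger derivative. Hence the solution is unique, $T$ is a stopping time, and $T(\omega^{-x})\le T(\omega)$ for $x\ge0$.

Nonnegativity of the bracket at $t=1$ gives
$$2xT(\omega^{-x})\le x_0^2+1+2\max_{u\le T(\omega)}\omega(u).$$
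So the integral in (5.4) is finite with $U_-=\Omega$. By Corollary 1, the maximum likelihood estimator of $\mu$ is inadmissible.

## IV. PROOFS

The letters $C,c,\epsilon$ denote positive constants that may change from line to line. We write $\asymp$ for two-sided bounds up to such constants.

### 9. STANDARD TOOLS.

For a finite prior $\pi$ with compact support put
$$\rho(\pi,\delta)=\int[R(\mu,\delta)-R(\mu,\delta_\pi)]\,\pi(d\mu)=E_0\big[L_\pi(T,Z_T)\,\|\delta-\delta_\pi\|^2\big].\tag{9.1}$$
The following is the criterion of Blyth (1951), Stein (1955) and Farrell (1968).

**Lemma 1.** *(a) If $\rho(\pi_n,\delta)\to0$ and $\pi_n\ge\pi_0\ne0$ for all $n$, then $\delta$ is admissible.*

*(b) If $\delta$ is admissible, there are a point $\mu_0$ and finitely supported priors $\pi_n$ with $\pi_n\{\mu_0\}\ge1$ and $\rho(\pi_n,\delta)\to0$.*

PROOF. (a) If $\delta'$ is as good as $\delta$, comparison with $(\delta+\delta')/2$ gives $\int E_\mu\|\delta-\delta'\|^2d\pi_0\le4\rho(\pi_n,\delta)$. So $\delta'=\delta$ almost surely.

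(b) Some $R(\mu_0,\delta)$ is finite, since otherwise a constant is better. In $L_2(P_{\mu_0})$ the sets $\{R(\mu,\cdot)\le R(\mu,\delta)\}$ are closed and convex, and $\{R(\mu_0,\cdot)\le R(\mu_0,\delta)-1/n\}$ is weakly compact. Their intersection is empty. So it is already empty when $\mu$ is restricted to finitely many points $\mu_1,\dots,\mu_j$, at which $\delta$ has finite risk.

The vectors lying above some $(R(\mu_i,\delta'))_{i=0}^j$ form a convex set, closed by weak compactness. Strict separation gives $c_i\ge0$ with
$$\sum c_iR(\mu_i,\delta)-c_0/n<\inf_{\delta'}\sum c_iR(\mu_i,\delta').$$
This forces $c_0>0$. Let $\pi_n$ put mass $c_i/c_0$ at $\mu_i$. ∎

We use part (a) through a bound due to Eaton (2001). Given $G$, define a $\sigma$-finite measure $Q$ as follows. The stopped path has measure $L_G\,dP_0$, and given the path, $\mu$ and $\mu'$ are independent draws from the posterior. In particular, $\mu$ and the path have joint measure $G(d\mu)P_\mu$. If $0\le h\le1$ has compact support, then
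$$\rho(h^2G,\delta_G)\le\int\|\mu-\mu'\|^2\,(h(\mu)-h(\mu'))^2\,dQ.\tag{9.2}$$
Indeed, the left side is $E_0[L_G\|\mathrm{Cov}(\mu,h^2)\|^2/Eh^2]$, where the inner moments are posterior moments. Write
$$\mathrm{Cov}(\mu,h^2)=\tfrac12E\big[(\mu-\mu')(h(\mu)-h(\mu'))(h(\mu)+h(\mu'))\big]$$
and apply the Cauchy–Schwarz inequality.

Finally, let $q_j>0$ with $\sum q_j=\infty$. For each $N$ there is a finitely supported sequence $\sigma_j\ge0$, vanishing for $j\le N$, with
$$\sum\sigma_j=1,\qquad\sum\sigma_j^2/q_j\le1/N.\tag{9.3}$$
It suffices to take $\sigma_j$ proportional to $q_j$ on a long interval.

### 10. PROOF OF THEOREM 1.

In Sections 10–12 the rule is of SPRT type. We write $b=b_+$, $b_0=b(0)$ and $w(t)=b(t)/t$. Every statement about the upper boundary has a mirror image for the lower one.

**Lemma 2.** *For some $t_1>0$, uniformly in $\mu$ and $0<t\le t_1$,*
$$P_\mu(T\in dt,\ Z_T=b(T))\asymp t^{-3/2}e^{-t(\mu-w(t))^2/2}\,dt.\tag{10.1}$$

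PROOF. By the form of the likelihood it suffices to treat $\mu=0$. The process $Z_t-b(t)+b_0$ becomes a standard Brownian motion under a change of measure with log density $\int b'\,dZ-\frac12\int b'^2dt$. Integration by parts shows that this is bounded up to time $T\wedge t_*$.

Up to constants, therefore, the exit density for small $t$ lies between two first passage densities. One is that of passage to $b_0$, and the other is that of passage to $b_0$ before $-b_-(0)/2$. By the method of images both are of order $t^{-3/2}e^{-b_0^2/2t}$. Finally, $(b(t)^2-b_0^2)/t$ is bounded. ∎

Integrating (10.1) and its mirror image, and using $|W-\mu|\le\sup_{t\ge t_1}|B_t|/t$ when $T>t_1$, we get
$$E_\mu|W-\mu|^j\le C_j(1+|\mu|)^{j/2},\qquad j\ge1.\tag{10.2}$$

Now let $\delta$ be admissible, and take $\pi_n$ from Lemma 1(b). By (9.1), $\delta_{\pi_n}\to\delta$ in $L_2(P_{\mu_0})$, and we may assume that the convergence is almost sure. By Lemma 2, for almost every small $t$ both sequences $\delta_{\pi_n}(t,\pm b_\pm(t))$ are bounded.

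For such a $t$, the convex functions $\log L_{\pi_n}(t,\cdot)$ have uniformly bounded derivatives on $[-b_-(t),b_+(t)]$. So the posteriors $\nu_{n,t}$ at $(t,0)$ have uniformly bounded two-sided exponential moments, and they are tight. Consequently, for $t<t_1$,
$$\frac{L_{\pi_n}(t_1,0)}{L_{\pi_n}(t,0)}=\int e^{-\mu^2(t_1-t)/2}\,d\nu_{n,t}$$
is bounded away from zero.

The measures $G_n=\pi_n/L_{\pi_n}(t_1,0)$ thus satisfy $\sup_n\int e^{-\mu^2t/2}dG_n<\infty$ for every $t>0$. A subsequence converges vaguely to a measure $G$. The bound just obtained gives $L_{G_n}\to L_G$ and $\partial_zL_{G_n}\to\partial_zL_G$ everywhere. Since $L_G(t_1,0)=1$, $G$ is a prior, and $\delta=\delta_G$ almost surely. ∎

### 11. CONSEQUENCES OF THE RISK BOUND.

Write $d(t)=\delta_G(t,b(t))$ and $G^*(t)=G^*(t,b(t))$. In this section $E$ denotes a posterior expectation.

**Lemma 3.** *Under (5.1), $\int e^{-\epsilon|\mu|}dG<\infty$ for every $\epsilon>0$. Also, for small $t$ and $t'$,*
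$$|d(t)-w(t)|\le Ct^{-1/2},\tag{11.1}$$
$$|\log G^*(t)-\log G^*(t')|\le C\big(1+|t^{-1/2}-t'^{-1/2}|\big).\tag{11.2}$$

PROOF. Apply (5.1) and (10.1) at $\mu=w(t)$. They show that the average of $(d-w)^2$ over $[t,t+t^{3/2}]$ is at most $C/t$. The same holds on the lower boundary. So each such interval contains a *good* time, at which both (11.1) and its mirror image hold.

For the first assertion we may assume by symmetry that $a_0:=b_-(0)\ge b_0$. Fix $z\in(-a_0,b_0)$ and a small $\eta>0$. The function $\delta_G(t,\cdot)$ is nondecreasing. Hence, as $t\to0$ through good times, the posterior at $(t,z)$ satisfies
$$Ee^{\eta\mu}\le e^{\eta(b_0+o(1))/t},\qquad Ee^{-\eta\mu}\le e^{\eta(a_0+o(1))/t}.\tag{11.3}$$
It follows that $E\mu^2\le(a_0^2+o(1))/t^2$. Since $E\mu^2=-2\partial_t\log L_G$ is nonincreasing in $t$, this bound extends to all small $t$. Integration gives
$$\log L_G(t,z)\le(a_0^2+o(1))/2t.$$
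Taking $z=-a_0+\epsilon$ and $t=a_0/n$ yields $\log G[-n-1,-n]\le\epsilon n+o(n)$. This proves the first assertion on the negative half-line. As $L_G(t,z)\ge L_G(1,z)$ for $t\le1$, it also gives
$$E(\mu^-)^j\le C_j\quad\text{for }t\le1\text{ and }z\text{ in a compact subset of }(0,\infty).\tag{11.4}$$
For $0<z<b_0$, (11.3) and (11.4) now give $E\mu^2\le(b_0^2+o(1))/t^2$. The same argument, with $z=b_0-\epsilon$, then treats the positive half-line.

Let $V(t)$ be the posterior variance at $(t,b(t))$. By (11.4),
$$d'=b'V-\tfrac12E[(\mu-d)^2(\mu+d)]\le b'V-\tfrac12dV+C(1+d^2).$$
So there is a constant $C_1$ such that
$$d'\le Cd^2-dV/4\quad\text{whenever }d\ge C_1.\tag{11.5}$$
In particular $1/\max(d,C_1)+Ct$ is nondecreasing. At good times $1/d=t/b_0+O(t^{3/2})$, and every small $t$ has good times on both sides within $O(t^{3/2})$. The same expansion therefore holds for all small $t$, which proves (11.1).

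Dividing (11.5) by $d$ and integrating gives $\int_t^{t'}V\le C(1+\log(t'/t))$ for $t<t'$. With $\gamma=d-w$, direct differentiation gives
$$(\log G^*)'=\frac1{2t}+(b'-w)\gamma-\frac{\gamma^2}2-\frac V2=O(t^{-3/2})-\frac V2.$$
Integration proves (11.2). ∎

### 12. PROOF OF THEOREM 2.

*Necessity.* Suppose $\int_0dt/G^*(t)<\infty$. The lower boundary is treated symmetrically. Fix $\mu_0$, and let $\pi$ be finitely supported with $\pi\{\mu_0\}\ge1$. By Lemma 1(b), it suffices to bound $\rho(\pi,\delta_G)$ below by a positive constant independent of $\pi$.

Put $u=(L_\pi/L_G)^{1/2}$, so that $2u_z=u(\delta_\pi-\delta_G)$. By (9.1) and (10.1), for small $t_1$,
$$\rho(\pi,\delta_G)=4E_0[L_Gu_z^2]\ge c\int_0^{t_1}u_z(t,b(t))^2\,t^{-2}G^*(t)\,dt.\tag{12.1}$$
Both $L_\pi$ and $L_G$ solve $L_t+\frac12L_{zz}=0$. Hence
$$u_t+\tfrac12u_{zz}+\delta_Gu_z=-u_z^2/2u\le0.\tag{12.2}$$

Let $\eta=b_0/4$, and for $y\ge0$ put $a(t,y)=b'(t)-\delta_G(t,b(t)-\min(y,\eta))$. By (11.1) and (11.4), $-C/t\le a\le C$ for small $t$. For $0<s<t_1$, let $Y\ge0$ solve
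$$dY=a(t,Y)\,dt+dB+d\Lambda,\qquad Y_s=0,$$
where $B$ is a standard Brownian motion and the nondecreasing process $\Lambda$ increases only when $Y=0$.

Since $a\le C$, we can fix $t_1$ so that, for every $s$, $Y$ stays below $\eta$ until time $t_1$ with probability at least $1/2$. On that event $u(t_1,b(t_1)-Y_{t_1})\ge c$, because $L_\pi\ge e^{\mu_0z-\mu_0^2t/2}$. Apply Itô's formula to $u(t,b(t)-Y_t)$, stopped when $Y=\eta$. By (12.2),
$$c\le u(s,b(s))+\int_s^{t_1}|u_z(t,b(t))|\,dE\Lambda_t.\tag{12.3}$$

To bound the local time, fix $t>s$ and put $r=\max(s,t/2)$. Let $\Xi_v=-\int_r^v(a\,dt+dB)$. Skorokhod's formula gives
$$\Lambda_{t+h}-\Lambda_t\le\Big(\max_{t\le v\le t+h}(\Xi_v-\Xi_t)-\max_{r\le v\le t}(\Xi_v-\Xi_t)\Big)^+.$$
The right side only increases if the drift $-a$ of $\Xi$ is replaced by its upper bound $\theta=C/r$. It then becomes an increment of the running maximum of a Brownian motion with drift $\theta$. The Brownian form of Kac's (1954) identity is
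$$E\max_{v\le x}(\theta v+B_v)=\int_0^xv^{-1}E(\theta v+B_v)^+dv,$$
and the integrand is at most $\theta+v^{-1/2}$. Thus
$$dE\Lambda_t\le\big(C/t+(t-s)^{-1/2}\big)\,dt.$$

Average (12.3) over $s\in[\epsilon,2\epsilon]$. The average of $(t-s)^{-1/2}1_{\{s<t\}}$ is at most $Ct^{-1/2}$. As $s\to0$, $L_\pi(s,b(s))$ stays bounded, while $L_G(s,b(s))\to\infty$ by (11.2). So $u(s,b(s))\to0$. Letting $\epsilon\to0$ and using (12.1), we obtain
$$c\le\int_0^{t_1}|u_z(t,b(t))|\,\frac{dt}t\le C\rho(\pi,\delta_G)^{1/2}\Big(\int_0^{t_1}\frac{dt}{G^*(t)}\Big)^{1/2}.$$
This is the required bound.

*Sufficiency.* Assume (5.2). For $n\ge n_0$, with $n_0$ large, define $s_n$ by $w(s_n)=n^2$ and put $G_n^*=G^*(s_n)$. Put $G_n^*=1$ for $0\le n<n_0$. Then $s_n-s_{n+1}\asymp n^{-3}$, and (11.2) gives
$$G_j^*\le CG_n^*e^{C|j-n|}.\tag{12.4}$$
By (5.2) and (11.2), the numbers $q_n=1/(n^3G_n^*)$ have infinite sum.

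Let $F_n$ be the event of an upper exit with $s_{n+1}<T\le s_n$. By (10.1), $Q(F_n)\le CnG_n^*$. Let $I_j=[j^2,(j+1)^2)$. The definition of $G^*$ gives $G(I_j)\le C(j+1)G_j^*$. For $\mu\ge0$ we have $t(\mu-w)^2\ge b(t)(\sqrt\mu-\sqrt w)^2$. Together with (12.4), this shows that on $F_n$
$$\text{the posterior probability of }I_j\text{ is at most }Ce^{-c(j-n)^2}.\tag{12.5}$$

Take $\sigma_j$ from (9.3). For $\mu\ge0$ let $h_N(\mu)=1-\sum_{j^2\le\mu}\sigma_j$. Define $h_N$ on the negative half-line in the same way, using the lower boundary. If $\mu$ and $\mu'$ lie in blocks with indices within $i$ of $n$, then
$$(\mu-\mu')^2(h_N(\mu)-h_N(\mu'))^2\le Cn^2(i+1)^5\sum_{|j-n|\le i}\sigma_j^2.$$
By (12.5) and (12.4), the sets $F_n\cap\{\mu,\mu'\ge0\}$ contribute to (9.2) at most
$$C\sum_nn^3G_n^*\sum_je^{-c(j-n)^2}\sigma_j^2\le C\sum_j\sigma_j^2/q_j\le C/N.$$
The same holds for their mirror images.

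On the rest of the space, $(\mu-\mu')^2$ is $Q$-integrable. To see this, note first that for a small fixed $t_2$ its integral over $\{T>t_2\}$ is at most $4\int\mu^2P_\mu(T>t_2)\,dG<\infty$. Next consider an upper exit before $s_{n_0}$ with $\mu<0$. The posterior second moment of $\mu'$ is at most $CT^{-2}$, by (12.5) and (11.4), and the likelihood of $\mu$ is at most $e^{c\mu}$. This part is therefore at most
$$C(1+E_0T^{-2})\int_{\mu<0}(1+\mu^2)e^{c\mu}\,dG<\infty.$$
The remaining cases are symmetric.

Since $h_N\to1$ pointwise, dominated convergence now gives $\rho(h_N^2G,\delta_G)\to0$. Lemma 1(a) applies. ∎

### 13. PROOF OF THEOREM 3 AND COROLLARY 1.

Since $T(W-\mu)=B_T$, the loss of $\delta+T\psi$ exceeds that of $\delta$ by the integrable quantity
$$2\psi\cdot B_T+2M\cdot\psi+T^2\|\psi\|^2.$$
Optional sampling at $T\wedge t_0$ gives $E_\mu\psi\cdot B_T=E_\mu\psi\cdot B_{t_0}$.

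Let $X=Z_{t_0}/t_0$, and let $\varphi$ be its $N(\mu,I/t_0)$ density. The restriction of $\omega^{-X}$ to $[0,t_0]$ is independent of $X$, and $\psi$, $M\cdot\psi$ and $T\psi$ depend only on the path up to $t_0$. Also $B_{t_0}=-\nabla\varphi(X)/\varphi(X)$. Given that restriction, the conditional expectation of $2\psi\cdot B_{t_0}+2M\cdot\psi+(1+\varepsilon)T^2\|\psi\|^2$ is therefore the integral over an orbit
$$\int\big[-2\psi\cdot\nabla\varphi+\big(2M\cdot\psi+(1+\varepsilon)T^2\|\psi\|^2\big)\varphi\big]\,dx.$$
Almost surely $\int\|\psi\|^2\varphi\,dx<\infty$. So we may test (5.3) against smooth compactly supported cutoffs of $\varphi$ and pass to the limit. The integral is nonpositive, which proves the theorem.

For the corollary, note that on $U_\pm$ the times $T(\omega^{\pm x})$, $x\ge0$, do not exceed $T(\omega)$. They are therefore determined by the stopped path. Let $A_\pm$ be the integrals in (5.4). Put $\psi=\mp c/(\epsilon+A_\pm)$ on $U_\pm\cap\{T\le t_0\}$, and $\psi=0$ elsewhere.

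On an orbit, $U_+\cap\{T\le t_0\}$ is empty or an interval unbounded above. There, either $A_+\equiv\infty$, or $A_+$ is absolutely continuous with $A_+'=-T^2$. In both cases $\psi'=-T^2\psi^2/c$, and any jump of $\psi$ at the left endpoint is downward. The set $U_-$ is symmetric. So (5.3) holds with $M=0$ and $\varepsilon=2/c-1$. Let $\epsilon\to0$ and $t_0\to\infty$, and apply Fatou's lemma. ∎

### 14. PROOF OF THEOREM 4.

Put $\langle x\rangle=(S^2+\|x\|^2)^{1/2}$ with $S\ge1$. We take $S=1$ in this section and need general $S$ in the next.

**Lemma 4.** *Suppose that $f=\log g$ satisfies $\|\nabla^jf(x)\|\le C\langle x\rangle^{-j}$ for $j=1,2$, and that $1/t\le C\langle w\rangle^\kappa$ with $\kappa<2$. Under the posterior at $(t,tw)$, the density of $\zeta=\sqrt t(\mu-w)$ lies between $c1_{\{\|\zeta\|\le c\}}$ and $Ce^{-\|\zeta\|^2/4}$. The quantity $M=t(\delta_g-w)$ is bounded, and*
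$$M=\nabla f(w)+O(t^{-1/2}\langle w\rangle^{-2}).\tag{14.1}$$
*If the bound on $f$ also holds for $j=3$, the error is $O(t^{-1}\langle w\rangle^{-3})$. No constant depends on $S$.*

PROOF. If $\|\mu-w\|\le\langle w\rangle/2$, then $g(\mu)\asymp g(w)$. Otherwise $\|\zeta\|\ge c\langle w\rangle^{1-\kappa/2}$, and so
$$g(\mu)/g(w)\le C(\langle w\rangle+\|\mu-w\|)^C\le C(1+\|\zeta\|)^C.$$
The density bounds follow.

Integration by parts shows that $M$ is the posterior mean of $\nabla f(\mu)$. Expand $\nabla f$ about $w$. The region $\|\mu-w\|>\langle w\rangle/2$ contributes at most $Ce^{-ct\langle w\rangle^2}\le Ct^{-1}\langle w\rangle^{-3}$ to the remainder. This gives (14.1). In the expansion to the next order, the linear term is $\nabla^2f(w)M/t$, which is $O(t^{-1}\langle w\rangle^{-3})$ by (14.1). ∎

Let $\kappa=1/(1-\alpha)<2$. By (5.5),
$$\tau(r)\ge c\langle r\rangle^{-\kappa},\qquad T\ge c\langle W\rangle^{-\kappa},\tag{14.2}$$
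so Lemma 4 applies at every stopping point. For $k\ge2$ we have $T\ge\tau(\|W\|)$. For $k=1$ and $\pm W>0$ we have $T\ge\min(t_*,\tau_\pm(|W|))$, which is at least $c\tau_\pm(|W|)$ when $|W|$ is large.

*Sufficiency.* We give the argument for $k\ge2$. For $k=1$ it applies to each half-line separately. Put $g_n=g(2^ne_1)$. The lower bound in Lemma 4 shows that $Q(\|W\|\le r)<\infty$ for each $r$, and that
$$Q(2^n\le\|W\|<2^{n+1})\le C2^{nk}g_n.$$
Let $D$ be the set where $\mu$ and $\mu'$ both lie within $\langle W\rangle/2$ of $W$. By Lemma 4 and the polynomial growth of $g$, $\|\mu-\mu'\|^2$ is $Q$-integrable off $D$.

By (5.8), the numbers $q_j=\tau(2^{j+3})^2\,2^{-j(k-2)}/g_j$, defined for large $j$, have infinite sum. Take $\sigma_j$ from (9.3). Let $h_N$ be radial, equal to $1$ at the origin, and decreasing linearly by $\sigma_j$ between the radii $2^j$ and $2^{j+1}$. The posterior mean of $\|\mu-\mu'\|^4$ is at most $CT^{-2}$. So for large $N$ the set $D$ contributes to (9.2) at most
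$$C\sum_{n\ge N}2^{nk}g_n\,\tau(2^{n+1})^{-2}\sum_{j=n-2}^{n+1}4^{-j}\sigma_j^2\le C\sum_j\sigma_j^2/q_j\le C/N.$$
The contribution of the complement tends to zero by dominated convergence. Lemma 1(a) applies.

*Necessity.* Suppose that the integral converges. When $k=1$ we assume by symmetry that it is the first integral in (5.7), and we put $\tau=\tau_+$ and $K=1$. Fix $t_0=\tau(r_0)<\infty$. We solve (5.3) along curves that come in from infinity and along which $T$ never decreases.

*Step 1: the curves.* Fix $\kappa'\in(\kappa,2)$. For $\ell\ge1$ put
$$s(\ell)=\ell^{-\kappa'},\qquad\xi_\ell(\omega)=2s(\ell)^{-2}\int_0^{s(\ell)}\omega(u)\,du.$$
Then $\xi_\ell(\omega^x)=\xi_\ell(\omega)+x$, so the derivative $\dot\xi_\ell$ in $\ell$ is constant on orbits. For each $\omega\in\Omega$,
$$\xi_\ell=O(\ell^{1-\epsilon}),\qquad\dot\xi_\ell=O(\ell^{-\epsilon}).\tag{14.3}$$

Let $v=(1,y)$ with $y\in\mathbb R^{k-1}$ and $\|y\|<1$. When $k=1$, let $v=1$. Put $x(\ell,v)=\ell v-\xi_\ell(\omega)$ and $\omega[\ell,v]=\omega^{x(\ell,v)}$. This is the unique path in the orbit with $\xi_\ell=\ell v$. Call $(\ell,v)$ *active* for the orbit if

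* $\|\dot\xi_{\ell'}\|\le1/2$ and $s(\ell')\le T(\omega[\ell',v])\le t_0$ for all $\ell'\ge\ell$, and
* $T(\omega[\ell',v])$ is nonincreasing in $\ell'$ on $[\ell,\infty)$.

On any half-line where $\|\dot\xi_\ell\|\le1/2$, the map $(\ell,y)\mapsto x(\ell,v)$ is injective and $C^1$, with Jacobian $J=\ell^{k-1}\dot x_1>0$. So a path equals $\omega[\ell,v]$ for at most one active pair. At such a path define
$$A=\int_\ell^\infty\frac{T^2\|\dot x\|^2}{J}\exp\Big(-\int_\ell^{\ell'}M\cdot\dot x\Big)\,d\ell',\qquad\psi=-\frac{\dot x}{JA}.\tag{14.4}$$
The integrals are taken along the curve, and $M=T(\delta_g-W)$. Put $\psi=0$ at all other paths.

*Step 2: $\psi$ is a square integrable statistic.* Suppose that $\omega=\omega[\ell,v]$ with $(\ell,v)$ active, and that $\omega'$ agrees with $\omega$ up to $T(\omega)$. For $\ell'\ge\ell$ we have $s(\ell')\le T(\omega)$, so the two paths give the same shift $x(\ell',v)$. The shifted paths agree up to $T(\omega)$, and the first of them has stopped by then. They therefore have the same $T$ and $M$. Hence $(\ell,v)$ is also active for $\omega'$, and $\psi(\omega')=\psi(\omega)$. Activity is defined by Borel conditions quantified over real variables, so $\psi$ is universally measurable.

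Restricting (14.4) to $[\ell,\ell+1]$ gives $A\ge c\ell^{-C}$, and so $\|\psi\|\le C\ell^C$. In particular $\psi$ is locally bounded on orbits. For $\nu$ close to $1/2$, the equation $\xi_\ell=\ell v$ implies
$$\ell\le\|\mu\|+C\ell^{1-\epsilon}\sup_{u\le1}u^{-\nu}\|B_u\|.$$
The supremum has moments of all orders, and hence so does $\psi$.

*Step 3: the inequality.* For each $v$ the active values of $\ell$ form a half-line or the empty set. On it $\phi=1/A$ is locally bounded and satisfies
$$\dot\phi=T^2\|\dot x\|^2\phi^2/J-(M\cdot\dot x)\phi.$$
Let $\chi\ge0$ be a test function. Integrate by parts in $\ell$ and discard the endpoint term, which is nonpositive. This gives
$$-\int\psi\cdot\nabla\chi\,dx=\iint\phi\,\partial_\ell\chi\,d\ell\,dy\le-\iint\dot\phi\,\chi\,d\ell\,dy=-\int\big(T^2\|\psi\|^2+M\cdot\psi\big)\chi\,dx.$$
So (5.3) holds with $\varepsilon=1$.

*Step 4: $\psi$ is not zero.* Fix $\omega\in\Omega$. Constants may now depend on $\omega$. For every $\nu<1/2$ we have $\|\omega(t)\|/t\le C(1+t^{\nu-1})$. Combined with (14.2), this gives
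$$W(\omega^x)-x=O(\langle x\rangle^{1-\epsilon})\quad\text{whenever }T(\omega^x)<\infty.\tag{14.5}$$
It also gives $\|\omega(t)\|/t=o(r)$ at $t=\tau(r)$. So for large $r$, the inequality $x_1\ge2Kr$ implies $T(\omega^x)\le\tau(r)$. Using (14.2) and (14.3), we get for all large $\ell$ and all $v$
$$s(\ell)\le T(\omega[\ell,v])\le\tau(\ell/4K)\le t_0.\tag{14.6}$$

We next check monotonicity. Suppose $k=1$. A lower exit with $W>0$ requires $T>t_*$, and then $t_*W\le Z_T\le-\min_{[t_*,t_0]}b_-$. So for large $\ell$ the exit is upper. Since $x(\ell,v)$ increases with $\ell$, $T$ is nonincreasing.

Suppose $k\ge2$, and let $\ell_1<\ell_2$ be large. The point $x(\ell_1,v)$ lies on the segment from $x(\ell_2,v)$ to
$$x^*=\ell_1\frac{\xi_{\ell_2}-\xi_{\ell_1}}{\ell_2-\ell_1}-\xi_{\ell_1}=O(\ell_1^{1-\epsilon}).$$
By (14.5), (14.6) and the bound $T\ge\tau(\|W\|)$,
$$T(\omega^{x^*})\ge\tau(\ell_2/4K)\ge T(\omega[\ell_2,v]).$$
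The sets $\{x:T(\omega^x)\ge t\}$ are convex, because the $C_u$ are. Hence $T(\omega[\ell_1,v])\ge T(\omega[\ell_2,v])$.

All pairs with large $\ell$ are therefore active. Along the curves, (14.1) and (14.5) give $M=\nabla f(x)+O(\ell^{-1-\epsilon})$. The exponential in (14.4) is thus of order $g(\ell e_1)/g(\ell'e_1)$. By (14.6) and the convergence of the integral, $A<\infty$.

So $\psi\ne0$ on a set of positive Lebesgue measure in every orbit. The decomposition in Section 13 then gives $P_\mu(\psi\ne0)>0$. By Theorem 3, $\delta_g+T\psi$ is as good as $\delta_g$, and is strictly better wherever $\delta_g$ has finite risk. If there is no such point, a constant is better. ∎

### 15. PROOF OF THEOREM 5.

The rule (1.1) falls under Theorem 4, with both boundaries set to zero from time $m$ on. For large $r$ we have $\tau_\pm(r)=b_\pm/r$. So $\delta_g$ is admissible when $\beta\ge1$.

Let $f=\log g$. Uniformly in $S\ge1$, we have $|f^{(j)}(w)|\le C\langle w\rangle^{-j}$ for $j=1,2,3$, and $|f'(w)|\le C|w|\langle w\rangle^{-2}$. Write $\delta_g=W+\gamma(W)$. Lemma 4 with $\kappa=1$ gives
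$$\gamma(w)=H(w)f'(w)+O\big(H(w)^2\langle w\rangle^{-3}\big),\qquad|\gamma(w)|\le C(1+w^2)\langle w\rangle^{-2}.\tag{15.1}$$
The difference in risks is
$$\Delta(\mu)=E_\mu\big[2\gamma(W)(W-\mu)+\gamma(W)^2\big].$$
No constant below depends on $S$.

*Large drift.* Let $\mu$ be large and positive; negative $\mu$ is symmetric. Write $b=b_+$. Let $T_+$ be the unrestricted passage time to $b$, and put $W_+=b/T_+$. Standard formulas for the inverse Gaussian law (Chhikara and Folks (1989)) give
$$E_\mu(W_+-\mu)=1/b,\qquad E_\mu(W_+-\mu)^2=\mu/b+3/b^2,$$
and $E_\mu|W_+-\mu|^j=O(\mu^{j/2})$ for each $j$. The event $\{W=W_+,\ |W_+-\mu|\le\mu/2\}$ has probability at least $1-Ce^{-c\mu}$.

Put $\eta=\mu^2/\langle\mu\rangle^2$ and $\gamma_0(w)=wf'(w)/b$. On $[\mu/2,3\mu/2]$ we have $\gamma-\gamma_0=O(\eta/\mu)$, and $\gamma_0^{(j)}=O(\eta\mu^{-j})$ for $j\le2$. Everywhere $|\gamma(w)|\le C\eta(1+w^2)$. By (10.2), the complement of the event above thus contributes $O(\eta e^{-c\mu})$. Taylor's formula now yields
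$$\Delta(\mu)=\frac2b\big(\gamma_0(\mu)+\mu\gamma_0'(\mu)\big)+\gamma_0(\mu)^2+O(\eta\mu^{-1/2})=\frac4{b^2}\,\frac{(x^2u')'}u+O(\eta\mu^{-1/2}),\tag{15.2}$$
where $u=g_\beta^{1/2}$ is evaluated at $x=\mu/S$. Letting $\mu\to\infty$ proves (7.1).

Let $u_1=p-\frac12p^{5/4}$. We have $p'=-xp^3$, $(x^2p')'=-3x^2p^5$ and $\eta=x^2p^2=1-p^2$. Therefore
$$(x^2u_1')'=-3\big(1-\tfrac58p^{1/4}\big)\eta p^3-\tfrac5{32}\eta^2p^{5/4}\le-\tfrac5{32}\eta p^{5/4}.$$
Since $u=u_1^{\beta/2}$ with $\beta\le2$, and $u_1\le p$,
$$\frac{(x^2u')'}u\le\frac\beta2\,\frac{(x^2u_1')'}{u_1}\le-c\eta p^{1/4}.$$
Also $p\ge1/(2\mu)$. So (15.2) gives $\Delta(\mu)\le\eta(-c\mu^{-1/4}+C\mu^{-1/2})$. Hence there is $\mu_1$, independent of $S$, such that $\Delta(\mu)<0$ for $|\mu|\ge\mu_1$.

*Bounded drift.* We have $(\log g_\beta)''(0)=-3\beta/4$. By (15.1), $S^2\gamma(w)\to-\frac34\beta H(w)w$ locally uniformly as $S\to\infty$, and $S^2|\gamma(w)|\le C(1+w^2)$. Put $\Psi=H(W)^2W$. By (10.2), uniformly for $|\mu|\le\mu_1$,
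$$S^2\Delta(\mu)\to-\tfrac32\beta\,E_\mu[\Psi\,(Z_T-\mu T)]=-\tfrac32\beta\,\frac d{d\mu}E_\mu\Psi.\tag{15.3}$$
Differentiation under the expectation is valid because $Z_T$ is bounded, while $T$ and $\Psi$ have all moments under $P_0$. For the same reason the derivative is continuous.

It remains to show that this derivative is positive. Under (1.1), $W(\omega^x)$ is nondecreasing in $x$, and $\Psi$ is an increasing function of $W$. So $E_\mu\min(\Psi,K_1)$ is nondecreasing in $\mu$ for every $K_1$. Choose $K_1$ so large that $\Psi>K_1$ implies $W>\mu_1$. Then for $|\mu|\le\mu_1$,
$$\frac d{d\mu}E_\mu(\Psi-K_1)^+=E_\mu\big[(\Psi-K_1)^+\,T(W-\mu)\big]>0.$$
The limit in (15.3) is therefore negative throughout $[-\mu_1,\mu_1]$. Hence $\Delta<0$ everywhere once $S$ is large. ∎
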